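\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\unit}{\mathbf{e}}

\title{Inference at chemical equilibrium is universal, and exponentially expensive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed chemical system minimizes free energy, and this minimization can be made to compute a maximum likelihood estimator. We ask what else it can compute, and how many species it needs. We show that detailed balanced networks compute exactly, as equilibrium concentrations, every positive function of the data that is algebraic and analytic on the closed probability simplex. They can, however, be exponentially larger than networks that consume fuel. Linear regression on $r$ bits is solved by $O(r^2)$ irreversible reactions, but needs $2^{\Omega(r)}$ species at equilibrium, whatever mixture of molecules encodes an observation. For an exponential family, the number of species needed is at least the extension complexity of the marginal polytope minus one, and at most polynomial in the size and degree of a monotone circuit for the partition function. For fully visible Boltzmann machines on planar graphs it is therefore $2^{\Theta(\mathrm{treewidth}+\log r)}$. All the lower bounds are unconditional.
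\end{abstract}

\section{Introduction}
Free energy and relative entropy are the same function. Gopalkrishnan~\cite{G16} and Virinchi, Behera and Gopalkrishnan~\cite{VBG17,VBG18} turned this fact into reaction network schemes for statistical inference. Some of their networks are detailed balanced: they relax to equilibrium, and then hold the answer at no further cost. Others, including the EM network of~\cite{VBG18}, are driven by irreversible reactions that never stop firing. Both kinds use one species for each possible outcome. As~\cite{VBG18} points out, this means exponentially many species for a Boltzmann machine, whatever its graph.

This leaves two questions. How much of inference can be done by relaxation to equilibrium alone? And can a better design, with auxiliary species, avoid the exponential size? Two examples show what is at stake.

\begin{example}\label{ex:die}
The three-sided die of~\cite{VBG18} has outcome probabilities $(\theta_1^2,\theta_1\theta_2,\theta_2^2)$. If $X_1+X_3\rightleftharpoons 2X_2$ is started at the observed frequencies with unit rate constants, its equilibrium is the maximum likelihood distribution. Now suppose that we are told only the frequency $c<1/3$ of the second outcome. The estimators satisfy $\theta_1\theta_2=c$ and $\theta_1^2+\theta_2^2=1-c$, and they are steady states of the EM network. We will see that no equilibrium computes them.
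\end{example}

\begin{example}\label{ex:reg}
A cell observes patterns $\sigma\in\{0,1\}^r$ with labels $\tau\in\{0,1\}$, at frequencies $x_{\sigma\tau}$, and wants the best linear predictor of the label. Put $\bar\sigma=(1,\sigma)$, fix $\lambda\geq0$, and let
\[
M(x)=\lambda I+\sum x_{\sigma\tau}\,\bar\sigma\bar\sigma^{T},\qquad b(x)=\sum x_{\sigma\tau}\,\tau\bar\sigma .
\]
The regression weights are $w(x)=M(x)^{-1}b(x)$. This is ordinary least squares if $\lambda=0$, and ridge regression otherwise. Let the observations release catalysts $M_{il}$ and $B_i$ at concentrations $M_{il}(x)$ and $b_i(x)$, and run the following reactions with unit rate constants:
\begin{equation}\label{eq:driven}
B_i\to B_i+W_i^+,\qquad M_{il}+W_l^{\pm}\to M_{il}+W_l^{\pm}+W_i^{\mp},\qquad W_i^++W_i^-\to0 .
\end{equation}
The differences $w_i^+-w_i^-$ converge to the weights. There are $O(r^2)$ species and reactions.
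\end{example}

Our main result is that for $\lambda=1/(r+1)$ the task of Example~\ref{ex:reg} can be done exactly at equilibrium, but only with $2^{\Omega(r)}$ species (Theorem~\ref{thm:sep}).

The positive half is a case of a characterization. Equilibria compute precisely the functions that are algebraic and analytic (Theorem~\ref{thm:univ}). The difficulty is that at equilibrium every part of a network pulls on the parts that feed it. We arrange for these loads to cancel exactly.

The negative half comes from conservation laws. An equilibrium depends analytically on the conserved totals throughout a polyhedral cone with one generator for each species. This cone has to contain all the data and avoid all the singularities of the estimator. It is therefore an extended formulation in the sense of linear programming, and lower bounds for extended formulations apply.

For maximum likelihood estimation we obtain bounds in both directions. Auxiliary species allow an equilibrium to exploit graphical structure with no loss of exactness (Theorem~\ref{thm:circuit}), and the marginal polytope limits how far this can go (Theorem~\ref{thm:xc}). For Boltzmann machines in any proper minor-closed class of graphs, the two bounds agree up to a polynomial (Corollary~\ref{cor:bm}). Finally, even when few species suffice, an equilibrium can need exponentially many reactions, while the M-projection network of~\cite{VBG18} needs few (Theorem~\ref{thm:reactions}).

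\section{Preliminaries}
\textbf{Notation:} We write $|v|$ for the sum of the coordinates of $v$, $\unit_j$ for the $j$'th unit vector, $\mathbf 1$ for the all-ones vector, and $v^b=\prod_iv_i^{b_i}$. Logarithms and quotients of vectors are taken coordinatewise. Let $\mathbb A_n=\{x\in\R^n\mid |x|=1\}$ and $\Delta_n=\mathbb A_n\cap\R^n_{\geq0}$. Interiors and neighborhoods of data are relative to $\mathbb A_n$. A map on an open semialgebraic set is \textbf{Nash} iff it is real analytic and has a semialgebraic graph.

\subsection{Exponential Families}
A \textbf{design matrix} is an $m\times n$ nonnegative integer matrix $A$ of rank $m\geq 2$ whose row space contains $\mathbf 1$. Let $a_1,\dots,a_n$ be its columns and fix $c\in\R^n_{>0}$. The model is $y_A(\theta)=(c_j\theta^{a_j})_j$, its \textbf{partition function} is $Z(\theta)=|y_A(\theta)|$, and its \textbf{marginal polytope} is $P_A=\operatorname{conv}\{a_j\}$. The maximum likelihood estimator (MLE) for $x\in\Delta_n$ is the solution $\hat\theta\in\R^m_{>0}$ of
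\[
Ay_A(\hat\theta)=Ax .
\]
By Birch's theorem it is unique. It exists iff $Ax$ lies in the relative interior of $P_A$, that is, iff $x+\ker A$ contains a positive vector.

The fully visible \textbf{Boltzmann machine} on a graph $G$ with $r$ vertices has outcomes $\sigma\in\{0,1\}^r$ and $c=\mathbf 1$. The column of $\sigma$ lists $1$, the bits $\sigma_u$, and the products $\sigma_u\sigma_v$ over edges $uv$. Its marginal polytope is the correlation polytope $\operatorname{COR}(G)$.

\subsection{Reaction Network Theory}
Fix a rational subspace $H\subseteq\R^N$ and $q\in\R^N_{>0}$. The \textbf{class} of $z\in\R^N$ is $C(z)=(z+H)\cap\R^N_{\geq0}$. When it is nonempty, the \textbf{equilibrium} $E(z)$ is the E-projection of $q$ to $C(z)$. This is the minimizer over $C(z)$ of
\[
D(e\,\|\,q)=\sum_i e_i\log(e_i/q_i)-e_i+q_i .
\]
It exists and is unique because $D(\cdot\,\|\,q)$ is strictly convex with compact sublevel sets.

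If a detailed balanced mass-action system has stoichiometric subspace $H$ and point of detailed balance $q$, then its only possible positive steady state in $C(z)$ is $E(z)$~\cite{HJ}. Conversely, suppose $\mathbf 1\in H^\perp$. Take the reactions $b^+\rightleftharpoons b^-$ for $b$ in a Markov basis of $H\cap\mathbb Z^N$, with rates that make $q$ a point of detailed balance. Then the trajectory from $z\geq0$ converges to $E(z)$ whenever $C(z)$ contains a positive point~\cite[Theorem~5.2, Proposition~3.13]{HARY}. So we may describe our networks by giving $H$ and $q$.

\begin{lemma}\label{lem:eq}\leavevmode
\begin{enumerate}
\item The support of $E(z)$ contains the support of every point of $C(z)$. A positive point $e\in C(z)$ equals $E(z)$ iff $\log(e/q)\in H^\perp$.
\item $E$ is Nash on $\R^N_{>0}+H$.
\item If $z,z'\geq0$, then $E((1-t)z+tz')\to E(z)$ as $t\downarrow0$.
\end{enumerate}
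\end{lemma}
\begin{proof}
(1) holds because $t\log t$ has slope $-\infty$ at $0$, and the gradient of $D$ is $\log(e/q)$.

For (2), $E(z)$ is the unique positive $e\in z+H$ with $e^b=q^b$ for all $b$ in an integer basis of $H$, so the graph is semialgebraic. The Hessian of $D$ is positive definite, so the implicit function theorem gives analyticity.

For (3), the point $(1-t)E(z)+tz'$ is feasible at parameter $t$. Hence the minimum values have $\limsup$ at most $D(E(z)\,\|\,q)$. So the minimizers are bounded, and each of their limit points minimizes $D$ on $C(z)$.
\end{proof}

\begin{definition}
An \textbf{equilibrium scheme} with $N$ species, for data with $n$ outcomes, consists of $H$ and $q$ as above, \textbf{mixtures} $z_1,\dots,z_n\in\R^N_{\geq0}$, a set $O$ of output species, and a real analytic \textbf{readout} $\rho:\R^O_{>0}\to\R^m$. Data $x\in\Delta_n$ give the initial state $z(x)=\sum_jx_jz_j$. The \textbf{output} is
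\[
F(x)=\rho\big(E(z(x))|_O\big),
\]
and it is \textbf{defined} at $x$ iff $E(z(x))$ is positive on $O$. When the output is a parameter vector $\theta$, we require $\rho$ to take positive values. The scheme is \textbf{closed} iff $\mathbf 1\in H^\perp$, so that the number of molecules is conserved.
\end{definition}

In words, each observation of outcome $j$ releases the mixture $z_j$. The mixtures may depend on $j$ in any way, and a constant background can be included in all of them. Concentrations, differences, ratios, monomials and logarithms are all admissible readouts. Stoichiometry and energies are unrestricted.

\begin{note}\label{note:m}
The M-projection network of~\cite{VBG18} with an $N$-column design matrix $B$, weights $q$ and inflows $z$ has $2N$ reactions and obeys $\dot\theta=B(z-y_B(\theta))$. At its positive steady state $y_B(\theta)=E(z)$ for $H=\ker B$, and $\theta$ is a monomial function of $E(z)$. So our lower bounds on $N$ also apply to M-projection networks with any number of auxiliary parameters.
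\end{note}

\subsection{Results from Geometry and Complexity}
The \textbf{nonnegative rank} of a matrix is the least $N$ for which its entries can be written as $u_a\cdot z_j$ with $u_a,z_j\in\R^N_{\geq0}$. The \textbf{extension complexity} $\operatorname{xc}(P)$ is the least number of facets of a polytope that projects onto $P$. We use the following known results.

\begin{itemize}
\item[(F1)] (Artin--Mazur; \cite[Theorem~8.4.4]{BCR}.) A Nash map on a connected open set $U$ can be completed, by further Nash coordinates, to a map whose graph is an open subset of a nonsingular real algebraic set of dimension $\dim U$.
\item[(F2)] (P\'olya~\cite{Polya}.) A polynomial that is positive on $\Delta_n$ agrees there, for every large $k$, with a form of degree $k$ whose coefficients are positive.
\item[(F3)] (Yannakakis~\cite{Yan}.) If $\dim P\geq1$, then $\operatorname{xc}(P)$ is the nonnegative rank of the matrix of slacks of the facet inequalities of $P$ at its vertices.
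\item[(F4)] (Kaibel--Weltge~\cite{KW}.) A nonnegative matrix indexed by $a,\sigma\in\{0,1\}^r$ that is positive when $a\cdot\sigma=0$, and zero when $a\cdot\sigma=1$, has nonnegative rank at least $1.5^r$.
\item[(F5)] (Braun et al.~\cite{BFPS}.) The matrix $(1-a\cdot\sigma)^2+1$ has nonnegative rank $2^{\Omega(r)}$.
\item[(F6)] (Aboulker et al.~\cite{AFHMS}.) In every proper minor-closed class of graphs, $\operatorname{xc}(\operatorname{COR}(G))=2^{\Omega(\operatorname{tw}(G))}$, where $\operatorname{tw}$ is treewidth.
\item[(F7)] (Cavalar et al.~\cite{CGRSS}.) A monotone Boolean circuit that decides whether a subgraph of $K_{r,r}$ has a perfect matching has size at least $2^{r^{1/3-o(1)}}$.
\end{itemize}

\section{Main}
\subsection{Equilibria compute every Nash function}
We first write a Nash function as the fixed point of a polynomial map with nonnegative coefficients. The sum of the coordinates of this map will depend only on the sums of its arguments.

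\begin{lemma}\label{lem:normal}
Let $f$ be a Nash map from a neighborhood of $\Delta_n$ to $\R^m_{>0}$. Then there are $\varepsilon>0$, integers $p,d,k\geq1$, a map $v:\Delta_n\to\R^p_{>0}$, and polynomials $P_1(u,v),\dots,P_p(u,v)$ such that:
\begin{enumerate}
\item $|v(u)|=1$, the first $m$ coordinates of $v(u)$ are $\varepsilon f(u)$, and $v(u)=P(u,v(u))$.
\item Each $P_i$ has nonnegative coefficients and is homogeneous of degree $k$ in $u$.
\item $\sum_iP_i(u,v)=|u|^k(1-\kappa+\kappa|v|^d)$ identically, where $\kappa=1/(4d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (F1), complete $f$ to a Nash map $\zeta$ with $l$ coordinates, the first $m$ being $f$. Let $G$ be a vector of generators of the ideal of the algebraic set. Then $G(u,\zeta(u))=0$. By nonsingularity, the kernel of $dG$ is the tangent space of the graph, so $\partial_\zeta G(u,\zeta(u))$ has rank $l$. It therefore has a left inverse that is continuous in $u$. Let $d$ be the degree of $G$ in $\zeta$.

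Let $\delta>0$ be small. All estimates below are uniform on $\Delta_n$, with constants independent of $\delta$. Choose a polynomial map $\pi(u)$ within $\delta^2$ of $\zeta(u)$, and a polynomial matrix $Q(u)$ within $\delta$ of the left inverse. Put
\[
\omega(u)=\frac{\zeta(u)-\pi(u)}{\delta},\qquad
\eta(u,\omega)=\omega-\delta^{-1}Q(u)\,G(u,\pi(u)+\delta\omega).
\]
Then $\omega(u)=O(\delta)$ and $\omega(u)=\eta(u,\omega(u))$. View $\eta$ as a polynomial in $\omega$, of degree at most $d$. Its constant term is $-\delta^{-1}Q\,G(u,\pi)=O(\delta)$. Its linear part is $I-Q\,\partial_\zeta G(u,\pi)=O(\delta)$. Its terms of degree $i\geq2$ carry a factor $\delta^{i-1}$. So all its coefficients are $O(\delta)$.

Fix $\varepsilon$ with $\varepsilon|f|\leq1/4$ on $\Delta_n$. Let $v$ have the $p=m+1+2l$ coordinates
\[
\varepsilon(\pi_i+\delta\omega_i)\ \ (i\leq m),\qquad
\tfrac12-\varepsilon\sum_{i\leq m}(\pi_i+\delta\omega_i),\qquad
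\frac{1\pm\omega_i}{4l}\ \ (i\leq l).
\]
Substituting $\omega=\omega(u)$ gives a positive vector $v(u)$ of sum $1$ that begins with $\varepsilon f(u)$. The display has the form $v=g(u)+T\omega$. Here $|g(u)|=1$, the coordinates of $g$ are bounded below by a positive constant, and $T$ is a bounded matrix whose columns sum to zero. Also $\omega=Wv$ for a fixed matrix $W$, which takes differences of the last $2l$ coordinates.

Let $R(u,v)$ be $T\eta(u,Wv)$, made homogeneous of degree $d$ in $v$ by multiplying its terms by powers of $|v|$. Then $\sum_iR_i=0$, the coefficients of $R$ as a polynomial in $v$ are $O(\delta)$, and $v(u)=g(u)+R(u,v(u))$. Set
\[
P_i(u,v)=g_i(u)\,(1-\kappa+\kappa|v|^d)+R_i(u,v).
\]
This satisfies (1). It has terms of degrees $0$ and $d$ in $v$ only. For small $\delta$, the coefficient of each such term is a polynomial in $u$ that is positive on $\Delta_n$. By (F2) we may replace these coefficients by forms of a common degree $k\geq1$ with positive coefficients, without changing them on $\Delta_n$. This gives (2). Both sides of (3) are homogeneous of degree $k$ in $u$ and agree for $u\in\Delta_n$, so they are equal.
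\end{proof}

\noindent\textbf{Universal Equilibrium Scheme:} Take $P$ from Lemma~\ref{lem:normal}. Introduce one more variable $t$, put $\hat P_i=t\,P_i(u/t,v/t)$, and form the Laurent polynomial
\begin{equation}\label{eq:phi}
\Phi(u,v,t)=|u|+\tfrac12|v|+\left(2k-\tfrac32\right)t+\sum_{i=1}^p\frac{\hat P_i^{\,2}}{v_i}.
\end{equation}
Its coefficients are positive, and each of its monomials has total degree $1$.
\begin{enumerate}
\item There is one species for each monomial of $\Phi$, and $q$ is the vector of coefficients.
\item $H=\ker B$, where the columns of $B$ are the exponent vectors of the monomials.
\item The mixture $z_j$ consists of $2k+1$ units of the species $u_j$.
\item The output species are $v_1,\dots,v_m$.
\end{enumerate}

\begin{theorem}\label{thm:univ}
For a map $f:\Delta_n\to\R^m_{>0}$ the following are equivalent.
\begin{enumerate}
\item $f$ extends to a Nash map on a neighborhood of $\Delta_n$.
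\item There is an equilibrium scheme with strictly positive mixtures in which, for every $x\in\Delta_n$, the equilibrium concentrations of the $m$ output species are exactly $f(x)$.
\end{enumerate}
The scheme in (2) can be taken to be closed.
\end{theorem}
\begin{proof}
(2) implies (1) by Lemma~\ref{lem:eq}.2. Assume (1), and consider the scheme above. It is closed because the columns of $B$ sum to $1$.

Let $u$ be interior to $\Delta_n$, and let $\xi=(u,v(u),1)$. At $\xi$ we have $\hat P_i=v_i$. So the differential of the last sum in~\eqref{eq:phi} is $2\,\mathrm d(\sum_i\hat P_i)-\mathrm d|v|$. By Lemma~\ref{lem:normal}.3,
\[
\sum_i\hat P_i=t^{1-k}|u|^k\big(1-\kappa+\kappa|v|^dt^{-d}\big),
\]
whose differential at $\xi$ is $k\,\mathrm d|u|+\frac14\mathrm d|v|+(\frac34-k)\,\mathrm dt$. The terms in $\mathrm d|v|$ and $\mathrm dt$ in $\mathrm d\Phi$ therefore cancel, and
\[
\mathrm d\Phi=(2k+1)\,\mathrm d|u|\quad\text{at }\xi .
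\]
Let $e$ be the vector of values of the terms of $\Phi$ at $\xi$. Then $\log(e/q)=B^T\log\xi\in H^\perp$, and
\[
Be=(\xi_i\,\partial_i\Phi(\xi))_i=((2k+1)u,0,0)=Bz(u).
\]
By Lemma~\ref{lem:eq}.1, $e=E(z(u))$. The monomials in the last sum of~\eqref{eq:phi} have degree $2k$ in $u$, so the coefficient of $v_i$ in $\Phi$ is $1/2$. The output concentrations are thus $\varepsilon f(u)/2$. Multiplying $q$ and all the mixtures by $2/\varepsilon$ makes them $f(u)$.

It remains to include the boundary. Put $u(x)=(x+\alpha\mathbf 1)/(1+n\alpha)$, which maps $\Delta_n$ into its interior. For small $\alpha>0$ the map $u\mapsto f((1+n\alpha)u-\alpha\mathbf 1)$ is positive and Nash near $\Delta_n$. Apply the construction to this map, and take the new mixtures $z_j'=E(z(u(\unit_j)))$, which are positive. Then $\sum_jx_jz_j'$ lies in the class of $z(u(x))$, so the output is $f(x)$ for all $x\in\Delta_n$.
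\end{proof}

\subsection{Equilibria exploit graphical structure}
A \textbf{monotone circuit} has leaves carrying the variables $\theta_i$, one leaf for each, and leaves carrying positive constants. Sum and product gates have two input wires and one output wire. Copy gates have one input and two outputs. Every wire leads to a single \textbf{root} wire. The \textbf{formal degree} $d_w$ of a wire $w$ is $1$ at every leaf. It adds at products, takes the maximum at sums, and is unchanged by copying. Leaves have depth $0$, and the depth $h_g$ of a gate is one more than the largest depth of its predecessors.

At each gate, index the lone wire by $0$ and the pair by $1,2$. Call sum and copy gates \textbf{junctions}. A \textbf{flow} assigns real numbers $\nu_w$ to wires so that $\nu_0=\nu_1+\nu_2$ at junctions and $\nu_0=\nu_1=\nu_2$ at products.

The entropy of the model is a sum of conditional entropies, one for each sum gate. Its terms have both signs, whereas in a free energy every term has the same sign. The next lemma redistributes the terms so that species can represent them.

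\begin{lemma}\label{lem:charge}
Suppose the circuit has formal degree $d$ and depth $h$, and let $J=2d(h+1)$. There are positive rationals $\beta_w$ and $\gamma_g$ such that
\begin{equation}\label{eq:charge}
\phi_{\rm root}+\sum_{\text{sums }g}(\phi_1+\phi_2-\phi_0)
=\sum_{w}\beta_w\phi_w+\sum_{\text{junctions }g}\gamma_g\Big(\phi_1+\phi_2-\big(1-\tfrac1J\big)\phi_0\Big)
\end{equation}
for all real numbers $\phi_w$ that agree on the three wires of each product gate.
\end{lemma}
\begin{proof}
Let $K=d(h+1)$ and $\kappa_g=d_0h_g/K\in(0,1)$. Put $\gamma_g=1-\kappa_g$ at sums and $\gamma_g=\kappa_g$ at copies. The left side of~\eqref{eq:charge}, minus $\sum_g\gamma_g(\phi_1+\phi_2-\phi_0)$, equals
\[
\phi_{\rm root}+\sum_{\text{sums}}\kappa_g(\phi_1+\phi_2-\phi_0)
+\sum_{\text{copies}}\kappa_g(\phi_0-\phi_1-\phi_2)
+\sum_{\text{products}}\frac{h_g}{K}(d_1\phi_1+d_2\phi_2-d_0\phi_0),
\]
since every term of the last sum is zero. In this expression a gate $g$ subtracts $d_wh_g/K$ from the coefficient of each output wire $w$, and adds at least $d_wh_g/K$ to that of each input wire $w$. The root receives $1=d(h+1)/K$. Depth increases along wires, so every wire has net coefficient at least $1/K$.

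To obtain $\beta_w$, subtract $\gamma_g/J$ for each junction at which $w$ is the lone wire. There are at most two such junctions, so less than $2/J=1/K$ is subtracted.
\end{proof}

\noindent\textbf{Circuit Equilibrium Scheme:} Fix a monotone circuit for the partition function $Z$.
\begin{enumerate}
\item Each wire $w$ has a species with $q_w=\beta_w$. If $w$ leaves a leaf carrying a constant $s$, take $q_w=\beta_ws^{1/\beta_w}$ instead.
\item Each junction $g$ has species $(g,0),\dots,(g,J)$, with $q_{g,i}=\frac{\gamma_g}{J}\binom Ji$.
\item Let $L$ be the space of vectors $b$ for which $\nu_w=b_w/\beta_w$ is a flow and, at each junction,
\[
\sum_i i\,b_{g,i}=\gamma_g\nu_1,\qquad\sum_i(J-i)\,b_{g,i}=\gamma_g\nu_2 .
\]
Let $H\subseteq L$ be the subspace where the flow vanishes at the root and at all the leaves $\theta_i$.
\item For outcome $j$, unfold the circuit into a formula and choose one input at each sum, so as to produce the monomial $\theta^{a_j}$. Let $\nu_w$ count the uses of wire $w$. This is a flow with value $1$ at the root and $a_j$ at the variables. The mixture $z_j\in L$ has $\beta_w\nu_w$ units of $w$, $\gamma_g\nu_1/J$ units of $(g,J)$, $\gamma_g\nu_2/J$ units of $(g,0)$, and nothing else.
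\end{enumerate}

\begin{theorem}\label{thm:circuit}
Suppose $Z$ has a monotone circuit with $\ell$ gates, formal degree $d$ and depth $h$. The scheme above is closed and has $O(\ell dh)$ species. With a monomial readout, its output is exactly the MLE for every $x\in\Delta_n$ whose MLE exists.
\end{theorem}
\begin{proof}
There are at most $2\ell+1$ wires and $\ell$ junctions, which gives the count. For $b\in L$ with flow $\nu$, taking $\phi=\nu$ in~\eqref{eq:charge} gives $\nu_{\rm root}=|b|$. So the scheme is closed.

Evaluate the circuit at $\hat\theta$. Let $v_w$ be the value on wire $w$, and let $\mu_w=v_w\,\partial Z/\partial v_w>0$, where the derivative treats $w$ as a fresh input. By the chain rule $\mu$ is a flow, and $\mu_i/\mu_0=v_i/v_0$ at sum gates. At the root $\mu$ equals $v_{\rm root}=Z(\hat\theta)=1$. At the variables it equals $Ay_A(\hat\theta)=Ax$.

At each junction put $\alpha_i=\mu_i/\mu_0^{1-1/J}$ for $i=1,2$, so that $\alpha_1+\alpha_2=\mu_0^{1/J}$. Define a positive state $e$ by
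\[
e_w=\beta_w\mu_w,\qquad e_{g,i}=q_{g,i}\,\alpha_1^i\alpha_2^{J-i}.
\]
Then $\sum_ii\,e_{g,i}=\gamma_g\alpha_1(\alpha_1+\alpha_2)^{J-1}=\gamma_g\mu_1$, and likewise for $\mu_2$. So $e\in L$ and $e-z(x)\in H$.

Now take any $b\in L$, with flow $\nu$. Put $\phi_w=\nu_w\log\mu_w$ and $\psi_w=\nu_w\log v_w$. By the definitions of $e$ and $q$, the number $b\cdot\log(e/q)$ is the right side of~\eqref{eq:charge} minus the sum of $\psi_w$ over the constant leaves.

On the left side of~\eqref{eq:charge} we may replace $\phi$ by $\psi$. Indeed they agree at the root, and at a sum gate
\[
\phi_1+\phi_2-\phi_0=\nu_1\log\frac{\mu_1}{\mu_0}+\nu_2\log\frac{\mu_2}{\mu_0}=\psi_1+\psi_2-\psi_0 .
\]
At product and copy gates, the total of $\psi$ on the inputs equals its total on the outputs. Hence the left side telescopes to the sum of $\psi_w$ over all leaves. We conclude that
\begin{equation}\label{eq:potential}
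b\cdot\log(e/q)=\sum_{i=1}^m\nu_{\theta_i}\log\hat\theta_i\qquad\text{for all }b\in L .
\end{equation}
For $b\in H$ this is zero, so $e=E(z(x))$. Finally, fix $x^{(i)}\in\R^n$ with $Ax^{(i)}=\unit_i$, and let $b^{(i)}=\sum_jx^{(i)}_jz_j$. Then~\eqref{eq:potential} gives the readout $\hat\theta_i=(e/q)^{b^{(i)}}$.
\end{proof}

\subsection{Equilibria need many species}
We give two arguments. The first concerns exact outputs, on however small a set of data. It continues the output to ``data'' in which some frequencies are negative.

\begin{lemma}\label{lem:cont}
Suppose the output $F$ of a scheme with $N$ species is defined at an interior point of $\Delta_n$. Then there is a convex open set $\Omega\subseteq\mathbb A_n$, containing the interior of $\Delta_n$, such that:
\begin{enumerate}
\item $F$ extends from that interior to an analytic map on $\Omega$, with values in the range of $\rho$.
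\item A matrix whose rows $s$ satisfy $s\cdot x\geq0$ for all $x\in\Omega$ has nonnegative rank at most $N+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x,x'$ are interior, then $x\geq tx'$ for some $t>0$, and so $C(z(x))\supseteq tC(z(x'))+z(x-tx')$. Hence the set of species that vanish on $C(z(x))$ is the same for all interior $x$. These species occur in no mixture and are not in $O$. Delete them, and intersect $H$ with the remaining coordinate subspace. This does not change $F$ in the interior.

Let $\Omega=\{x\in\mathbb A_n\mid z(x)\in\R^N_{>0}+H\}$. It is convex and open, and it now contains the interior of $\Delta_n$. Lemma~\ref{lem:eq}.2 gives (1).

For (2), consider the polyhedron $\{(x,b)\in\mathbb A_n\times H\mid z(x)+b\geq0\}$. The points at which all $N$ inequalities are strict form a nonempty, hence dense, subset, and they have $x\in\Omega$. So $s\cdot x\geq0$ on the whole polyhedron. By the affine Farkas lemma there are $u\in\R^N_{\geq0}$ and $u_0\geq0$ such that $s\cdot x=u\cdot(z(x)+b)+u_0$ on $\mathbb A_n\times H$. Taking $x=\unit_j$ and $b=0$ gives $s_j=(u,u_0)\cdot(z_j,1)$.
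\end{proof}

\begin{example}[contd.\ from Example~\ref{ex:die}]
Suppose a scheme outputs an estimator for the data $(c,1-c)$, for all $c$ in some interval below $1/3$. Then $(F_1-F_2)^2=1-3c$ on that interval. By Lemma~\ref{lem:cont} this holds for all $c\in(0,1)$, which is absurd. So the EM network solves a problem that no equilibrium scheme solves.
\end{example}

The second argument concerns approximate outputs, and uses data in which some outcomes are rare or absent.

\begin{lemma}\label{lem:bdry}
Let $x\in\Delta_n$.
\begin{enumerate}
\item If $F$ is defined at $x$, then $F((1-t)x+tx')\to F(x)$ as $t\downarrow0$, for every $x'\in\Delta_n$.
\item If $F$ is not defined at $x$, then there is $u\in\R^N_{\geq0}$ such that $u\cdot z_j=0$ whenever $x_j>0$, and $u\cdot z_j>0$ whenever $F$ is defined at $(x+\unit_j)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) follows from Lemma~\ref{lem:eq}.3. In (2), some $o\in O$ vanishes on all of $C(z(x))$, by Lemma~\ref{lem:eq}.1. Linear programming duality gives $u\in H^\perp$ with $u\geq\unit_o$ and $u\cdot z(x)=0$. If $F$ is defined at $(x+\unit_j)/2$, then the equilibrium $e$ for these data has $e_o>0$. Hence $u\cdot z_j=2u\cdot e>0$.
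\end{proof}

Call a scheme a \textbf{coarse learner} iff there is a constant $\Lambda$, however large, with the following property. Whenever the MLE for $x\in\Delta_n$ exists, $F(x)$ is defined and is within a factor $\Lambda$ of it in every coordinate.

\begin{note}\label{note:coarse}
The output of a coarse learner is defined at $x$ only if the MLE for $x$ exists. To see this, approach $x$ along a segment of interior data. By Lemma~\ref{lem:bdry}.1 their MLEs stay in a compact subset of $\R^m_{>0}$. Any limit point solves $Ay_A(\theta)=Ax$.
\end{note}

\begin{theorem}\label{thm:xc}
Consider an equilibrium scheme with $N$ species.
\begin{enumerate}
\item If its output is the MLE on a nonempty open set of data, then $N\geq\operatorname{xc}(P_A)-1$.
\item If it is a coarse learner for the Boltzmann machine on the complete graph $K_r$, then $N\geq1.5^r$.
\end{enumerate}
\end{theorem}
\begin{proof}
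(1) The identity $Ax=Ay_A(F(x))$ continues analytically to $\Omega$, where $y_A(F(x))$ is positive. Since $\mathbf 1$ is in the row space of $A$, each facet inequality of $P_A$ can be written as $g\cdot a\geq0$. Its vector of slacks is $s=A^Tg\geq0$, and $s\cdot x=s\cdot y_A(F(x))\geq0$ on $\Omega$. Now apply Lemma~\ref{lem:cont}.2 and (F3).

(2) Fix a facet of $P_A$, and let $x$ be uniform on the outcomes that lie on it. The MLE does not exist for $x$. It does exist for $(x+\unit_j)/2$ whenever $a_j$ is off the facet. By Note~\ref{note:coarse} and Lemma~\ref{lem:bdry}.2, there is $u\geq0$ such that $u\cdot z_j=0$ iff $a_j$ is on the facet. Every proper face, including the empty one, is an intersection of facets. Adding their vectors $u$ gives the same conclusion for that face.

For $a\in\{0,1\}^r$, the nonnegative function $(1-a\cdot\sigma)^2$ is linear in the column of $\sigma$, so its zeros form a proper face. We obtain $u_a\geq0$ such that $u_a\cdot z_\sigma=0$ iff $a\cdot\sigma=1$. By (F4), $N\geq1.5^r$.
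\end{proof}

\begin{corollary}\label{cor:bm}
Let $N(G)$ be the least number of species in an equilibrium scheme that outputs the MLE of the Boltzmann machine on an $r$-vertex graph $G$ whenever it exists.
\begin{enumerate}
\item $N(G)\leq2^{\operatorname{tw}(G)}r^{O(1)}$ for every $G$.
\item $N(G)=2^{\Theta(\operatorname{tw}(G)+\log r)}$ in every proper minor-closed class.
\item $1.5^r\leq N(K_r)\leq2^r$.
\end{enumerate}
\end{corollary}
\begin{proof}
Variable elimination computes $Z$ through $r$ tables, each with at most $2^{\operatorname{tw}(G)}$ entries. Each entry is a sum of two products of $O(r)$ factors. With balanced trees of copy gates, the circuit has $O(2^{\operatorname{tw}(G)}r^2)$ gates and depth $O(r^2)$. Each vertex and edge contributes one factor to each term, so the formal degree is $O(r^2)$. Theorem~\ref{thm:circuit} gives (1).

Part (2) follows from (1), Theorem~\ref{thm:xc}.1, (F6), and $\operatorname{xc}(P_A)>\dim P_A\geq r$. The lower bound in (3) is Theorem~\ref{thm:xc}.2. For the upper bound take $H=\ker A$, $q=c$ and $z_j=\unit_j$, as in~\cite{G16}.
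\end{proof}

\subsection{Driven networks are exponentially smaller}
\begin{theorem}\label{thm:sep}
Consider the regression problem of Example~\ref{ex:reg}, with $0\leq\lambda\leq1/(r+1)$.
\begin{enumerate}
\item In network~\eqref{eq:driven}, whenever $M(x)$ is invertible, all concentrations stay bounded and $w^+-w^-\to w(x)$ from every initial state of the species $W_i^\pm$.
\item If $\lambda>0$, then some closed equilibrium scheme outputs exactly $w(x)$ for all data, as differences of concentrations.
\item Every equilibrium scheme that outputs $w(x)$ on a nonempty open set of data has $2^{\Omega(r)}$ species.
\item Let $\lambda=0$. Every equilibrium scheme whose output is defined and within $1/3$ of $w(x)$ in each coordinate, whenever $M(x)$ is invertible, has at least $1.5^r-1$ species.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The difference $w=w^+-w^-$ obeys $\dot w=b-Mw$ with $M$ positive definite, so it converges to $M^{-1}b$. The sum $s=w^++w^-$ obeys $\dot s_i=b_i+(Ms)_i-(s_i^2-w_i^2)/2$. So its largest coordinate decreases whenever it is large.

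(2) The map $w(x)$ is rational with no poles near the simplex. Apply Theorem~\ref{thm:univ} to $(C\mathbf 1+w(x),C)$ for a large constant $C$.

(3) The identity $M(x)F(x)=b(x)$ continues to the set $\Omega$ of Lemma~\ref{lem:cont}. We claim that $M(x)$ is invertible throughout $\Omega$. Suppose $M(x)g=0$ at some $x\in\Omega$. For any $\sigma$ and small $t$, the point $x+t(\unit_{\sigma1}-\unit_{\sigma0})$ lies in $\Omega$ and has the same matrix $M$. Its vector $b$ is $b(x)+t\bar\sigma$, which must therefore be orthogonal to $g$. So $g\cdot\bar\sigma=0$ for all $\sigma$, and $g=0$.

The matrix $M(x)$ is positive definite at interior data, and $\Omega$ is connected. So it is positive definite throughout $\Omega$. Test it on the vector $(1,-a)$ with $a\in\{0,1\}^r$. Since $\lambda(1+|a|)\leq1$ and $|x|=1$, we get
\[
\sum_{\sigma,\tau}x_{\sigma\tau}\big[(1-a\cdot\sigma)^2+1\big]>0\qquad\text{for all }x\in\Omega .
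\]
By Lemma~\ref{lem:cont}.2 and (F5), $N+1\geq2^{\Omega(r)}$.

(4) Fix $a\neq0$ in $\{0,1\}^r$, and let $x$ be uniform on the outcomes $(\sigma,0)$ with $a\cdot\sigma=1$. Their vectors $\bar\sigma$ span the hyperplane orthogonal to $(1,-a)$. So adding any pattern with $a\cdot\sigma\neq1$ makes $M$ invertible.

Add the pattern $\sigma=0$ with label $\tau$, at any frequency $t\in(0,1)$. The resulting data are fitted exactly by $w=\tau(1,-a)$, whose first coordinate is $\tau$. If $F$ were defined at $x$, then by Lemma~\ref{lem:bdry}.1 the first coordinate of $F(x)$ would be within $1/3$ of both $0$ and $1$. So $F$ is not defined at $x$.

Lemma~\ref{lem:bdry}.2 now gives $u_a\geq0$ such that $u_a\cdot z_{\sigma0}=0$ iff $a\cdot\sigma=1$. Appending a row of ones for $a=0$ raises the nonnegative rank by at most one. By (F4), $N+1\geq1.5^r$.
\end{proof}

Our last result counts reactions. A mass-action system \textbf{implements} a coarse learner iff it has the same species, its stoichiometric subspace is $H$, and its trajectory from $z(x)$ converges to $E(z(x))$ whenever the MLE for $x$ exists.

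\begin{theorem}\label{thm:reactions}
For every $r\geq2$ there is a model with $2r^2+2$ outcomes such that every implementation of a coarse learner for it has at least $2^{r^{1/3-o(1)}}$ species and reactions in total. The M-projection network for this model has $4r^2+4$ reactions.
\end{theorem}
\begin{proof}
The outcomes are $T$, $Y$, and $U_e,V_e$ for the edges $e$ of $K_{r,r}$. We identify them with unit vectors. Let $\ker A$ be spanned by
\[
b_0=\sum_e(U_e+V_e)-2r^2T\qquad\text{and}\qquad b_\pi=T-Y+\sum_{e\in\pi}(V_e-U_e),
\]
where $\pi$ ranges over the perfect matchings of $K_{r,r}$. These vectors are orthogonal to $\mathbf 1$, so such a design matrix exists. The M-projection network has two reactions for each outcome.

For a subgraph $G$, let $x_G$ be uniform on $Y$ and the $U_e$ with $e\in G$. Its MLE exists iff some $b\in\ker A$ is positive off the support of $x_G$. We claim that this happens iff $G$ has a perfect matching.

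If $\pi\subseteq G$, take $b=(2r^2+1)b_\pi+b_0$. Conversely, suppose that $b=tb_0+\sum_\pi\alpha_\pi b_\pi$ works. Put $\alpha=\sum_\pi\alpha_\pi$ and $f_e=\sum_{\pi\ni e}\alpha_\pi$, so that $f$ sums to $\alpha$ at every vertex. Positivity says that
\[
\alpha>2r^2t,\qquad f_e>-t\ \text{ for all }e,\qquad f_e<t\ \text{ for }e\notin G .
\]
Suppose $G$ has no perfect matching. Then some edge is missing, so $t>0$ and $\alpha>0$. By Hall's theorem some set $I$ of left vertices has a smaller set $I'$ of neighbors. No edge of $I\times I'^c$ is in $G$, so
\[
\alpha\leq\alpha(\#I-\#I')=\sum_{e\in I\times I'^c}f_e-\sum_{e\in I^c\times I'}f_e\leq r^2t .
\]
This contradiction proves the claim.

Now take an implementation with $N$ species and $R$ reactions. Let $S_G$ be the smallest set of species that contains the support of $z(x_G)$, and contains the products of every reaction whose reactants it contains. Species outside $S_G$ never appear. So $O\subseteq S_G$ if the MLE exists.

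Conversely, firing reactions in turn by small amounts gives a point of $C(z(x_G))$ that is positive on $S_G$. So if $O\subseteq S_G$, then the output is defined by Lemma~\ref{lem:eq}.1, and the MLE exists by Note~\ref{note:coarse}.

Hence $O\subseteq S_G$ iff $G$ has a perfect matching. The initial presence of a species is a constant or an OR of edge variables, and $S_G$ is reached after $N$ rounds of ANDs and ORs. This gives a monotone circuit of size $O(Nr^2+N^2R)$ for perfect matching, and (F7) completes the proof.
\end{proof}

\section{Related work}
The closest earlier schemes are those of~\cite{G16,VBG17,VBG18}, all of which have one species for each outcome. Henriksson, Am\'endola, Rodriguez and Yu~\cite{HARY} showed that a lattice basis does not rule out boundary steady states, contrary to a claim in~\cite{G16}, and that a Markov basis does. Theorem~\ref{thm:reactions} shows that handling data with zeros at equilibrium can force exponential size, even with auxiliary species. We know of no earlier superpolynomial lower bound for this kind of inference.

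Buisman et al.~\cite{Buisman} and Hemery and Fages~\cite{HF} compute algebraic functions at steady states of networks with irreversible reactions. Theorem~\ref{thm:univ} shows that, in the absence of singularities, a thermodynamic equilibrium suffices. Network~\eqref{eq:driven} is a standard dual-rail construction in the manner of Oishi and Klavins~\cite{OK}. Akef et al.~\cite{Akef} bound amplification at equilibrium. There is no conflict with Theorem~\ref{thm:univ}, whose mixtures may be much larger than its outputs.

Poole et al.~\cite{Poole17} represent Boltzmann machines by small stochastic networks. Poole, Ouldridge and Gopalkrishnan~\cite{POG} train such networks chemically, using ensembles of vesicles, a driven feedback module and separated time scales. These constructions lie outside the deterministic well-mixed setting studied here.

Several ideas in our proofs come from elsewhere. The exponential bound for the correlation polytope, and the use of the matrix $(1-a\cdot\sigma)^2$ to prove it, are due to Fiorini et al.~\cite{FMPTW}. Hertrich and Loho~\cite{HL} use extension complexity to bound the size of monotone and input-convex neural networks. Flows on a circuit are the extended formulation for dynamic programming of Martin, Rardin and Campbell~\cite{MRC}. Lemma~\ref{lem:charge} resembles the reallocation of entropies used to prove convexity of Bethe free energies~\cite{Heskes}. P\'olya's theorem plays a role like ours in the coin simulations of Mossel and Peres~\cite{MP}. To our knowledge, the cancellation in~\eqref{eq:phi}, the exact realization of circuit entropies by an ideal solution, and the reductions in Lemmas~\ref{lem:cont} and~\ref{lem:bdry} are new.

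\section{Discussion}
\subsection{Scope of the lower bounds}
Each lower bound on species assumes either exactness on some open set, or approximation on all admissible data, including data with very rare outcomes. None of them excludes a small equilibrium scheme that is only approximately right on well-conditioned data. They also do not apply to coupled EM networks, whose objective is not convex. Theorem~\ref{thm:circuit} concerns complete data.

\subsection{Kinetics}
Our constructions use reactions of high order and exactly chosen equilibrium constants, and we have not bounded their relaxation times. Theorem~\ref{thm:circuit} bounds species only. By Theorem~\ref{thm:reactions}, no comparable bound on detailed balanced reactions holds in general. Fuel removes this difficulty. For a closed scheme, $H^\perp$ has a basis of nonnegative integer vectors. So Note~\ref{note:m} turns the scheme of Theorem~\ref{thm:circuit} into an M-projection network with $O(\ell dh)$ reactions, which has the Lyapunov function found in~\cite{VBG18}.

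\subsection{Between the two bounds}
For a general model, monotone circuit size can be much larger than extension complexity. Weighted spanning trees are an example, and it would be interesting to know whether they can be learned at equilibrium with polynomially many species and a monomial readout.

\end{document}
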